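\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\SCV}{\mathrm{SCV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\harm}{\mathrm{harm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bfalp}{\bm{\alpha}}
\newcommand{\bfs}{\bm{s}}
\newcommand{\Z}{\mathbb{Z}}
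\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tK}{\widetilde K}

\title{Concentrated Matrix-Exponentials with a Shared Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concentrated matrix-exponential law is usually tuned to a new delay by rescaling, which moves all of its poles. We determine the cost of keeping the generator fixed. As $\eps\to0$, the least order that provides every mean in $[1,R]$ with coefficient of variation at most $\eps$ is asymptotic to $(1+\log R)/\eps$, uniformly in $R\ge1$. For phase-type generators it is asymptotic to $(1+\frac12\log R)/\eps^2$. The first formula comes from an area law, valid for any fixed compact set of positive delays and any positive continuous tolerance, whose constant is approached by an explicit family. We also find the limiting distribution of the rescaled poles of every asymptotically optimal sequence of generators. For $[1,R]$ it is uniform at low frequencies and log-uniform at high frequencies.
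\end{abstract}

\section{Introduction}\label{sec:intro}

A random time $X$ is a good substitute for a fixed delay when $\SCV(X)=\Var(X)/\E[X]^2$ is small. A phase-type (PH) law with $n$ states has $\SCV\ge1/n$ \cite{aldous1987}, whereas numerically optimized concentrated matrix-exponential (CME) laws do much better \cite{horvath2020}. Battagliola and Peralta \cite{bp-pf} proved that this advantage persists at large orders: their powered-Fej\'er family, an exponential times a nonnegative trigonometric polynomial, has $\SCV$ of order $\log^3n/n^2$. They later obtained $\SCV\le(1+o(1))/n^2$ in the same harmonic class \cite{bp-harm}, and showed that the optimum with real poles is asymptotic to $\pi^2/n^2$ \cite{bp-real}.

These works treat a single delay, normalized to $1$ by scaling. Scaling changes the generator, however. In numerical Laplace inversion \cite{horvathnilt2020}, each new time then requires new evaluations of the transform. The construction in \cite{bp-pf} suggests an alternative, because its peak is positioned by a phase shift, which leaves the poles untouched. We therefore ask: \emph{how large must one generator be to serve a whole range of delays, and where must its poles lie?}

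We answer both parts asymptotically. Suppose that each delay $\tau$ in a fixed compact set $D\subset(0,\infty)$ is wanted with standard deviation at most $\eps\sigma(\tau)$, where $\sigma$ is positive and continuous. Theorem~\ref{thm:main} shows that, as $\eps\to0$, the least order among all matrix-exponential (ME) generators is asymptotic to
\[
  \frac{1}{2\pi\eps}\,\operatorname{Area}\Bigl(\,\bigcup_{\tau\in D}\,[0,\tau]\times\bigl[-\pi/\sigma(\tau),\pi/\sigma(\tau)\bigr]\Bigr).
\]
For constant relative accuracy on $[1,R]$ this equals $(1+\log R)/\eps$, which at $R=1$ matches the upper bound of \cite{bp-harm}. Theorem~\ref{thm:poles} shows that the rescaled poles of asymptotically optimal generators are distributed as the second marginal of the same region. The constant is approached by the warped concentrated matrix-exponential (W-CME) family, whose frequencies are unequally spaced. Unequal spacing matters: for fixed $R$ and small $\eps$, harmonic generators need order at least an absolute constant times $\sqrt R/\eps$ (Proposition~\ref{prop:harm}). We also extend the Aldous--Shepp bound to a range of delays (Proposition~\ref{prop:ph}).

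Related questions have been studied without the positivity constraint. Contour methods reuse one set of nodes over a time interval for transforms that extend analytically to a sector \cite{lopez2006}. For linear recurrences, Fran\c{c}ois, Orvieto and Bach \cite{francois2025} relate order to resolution at a single lag, up to constants, and Jaeger \cite{jaeger2002} bounds the total memory over all lags by the order. Our lower bound uses a continuous-time version of Jaeger's memory function. Geometrically spaced real rates appear in models of scale-invariant memory \cite{shankar2013}.

We write $|U|$ for Lebesgue measure, $x_+=\max(x,0)$, and $a\sim b$ when $a/b\to1$. Limits are taken as $\eps\to0$ unless stated otherwise. For a real random variable $Z$, we put $\varphi_Z(\xi)=\E[\e^{\ii\xi Z}]$ and $\cS(Z)=\{\xi\in\R:\varphi_Z(\xi)\ne0\}$.

\section{The shared-generator framework}\label{sec:background}

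A \emph{generator} of order $n$ is a real $n\times n$ matrix $A$ whose eigenvalues have negative real part. We call these eigenvalues its \emph{poles} and count them with algebraic multiplicity. The generator \emph{supports} $X$ if $X$ has a density $\bfalp\,\e^{At}\bfs$, $t\ge0$, for some real vectors $\bfalp$ and $\bfs$.

\begin{definition}[Shared generator]\label{def:shared}
Let $D\subset(0,\infty)$ be nonempty and compact, and let $\sigma:D\to(0,\infty)$ be continuous. A generator \emph{serves $(D,\sigma)$ at level $\eps$} if, for every $\tau\in D$, it supports some $X_\tau$ with
\[
  \E[X_\tau]=\tau,\qquad \Var(X_\tau)\le\eps^2\sigma(\tau)^2 .
\]
The least order of such a generator is $N(\eps;D,\sigma)$. For $D=[1,R]$ and $\sigma(\tau)=\tau$ we write $N_{\ME}(\eps,R)$.
\end{definition}

Both $\bfalp$ and $\bfs$ may depend on $\tau$, although our constructions vary only $\bfalp$. With $\max\emptyset=0$, set
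\begin{equation}\label{eq:profiles}
  \rho(t):=\max\{1/\sigma(\tau):\tau\in D,\ \tau\ge t\},\qquad
  H(\xi):=\max\{\tau\in D:\sigma(\tau)|\xi|\le\pi\}.
\end{equation}
The function $\rho$ is nonincreasing and, by compactness, left-continuous. The function $H$ is even and nonincreasing in $|\xi|$. It equals $b:=\max D$ at the origin and vanishes for $|\xi|>\Omega:=\pi/\min\sigma$. The sections of the region in Section~\ref{sec:intro} have lengths $2\pi\rho(t)$ and $H(\xi)$, so its area is $2\pi I$, where
\begin{equation}\label{eq:I}
  I:=\int_0^\infty\rho(t)\,\dd t=\frac1{2\pi}\int_\R H(\xi)\,\dd\xi .
\end{equation}
For $D=[1,R]$ and $\sigma(\tau)=\tau$,
\begin{equation}\label{eq:rangeprofile}
  H(\xi)=\min\{R,\pi/|\xi|\}\,\ind_{[-\pi,\pi]}(\xi),\qquad I=1+\log R .
\end{equation}
For $D=\{\tau_1<\dots<\tau_k\}$ and $\sigma(\tau)=\tau$, one has $I=1+\sum_{j\ge2}(1-\tau_{j-1}/\tau_j)$.

A generator also has a time profile and a frequency profile. Let $V$ be the complex span of the functions $t^j\e^{\lambda t}\ind_{[0,\infty)}(t)$, where $\lambda$ is a pole and $j\ge0$ is less than its multiplicity. This is an $n$-dimensional subspace of $L^2(\R)$ that contains every supported density. Let $\Pi$ be the orthogonal projection onto $V$, take an orthonormal basis $v_1,\dots,v_n$, and define
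\[
  K(t):=\sum_{j=1}^n|v_j(t)|^2,\qquad
  \tK(\omega):=\frac1{2\pi}\sum_{j=1}^n\Bigl|\int_0^\infty v_j(t)\e^{-\ii\omega t}\,\dd t\Bigr|^2 .
\]
Neither function depends on the basis, and both integrate to $n$.

The function $K$ is nonincreasing on $[0,\infty)$. Indeed, $K(t)=\max\{|v(t)|^2:v\in V,\ \|v\|\le1\}$, and for $x\ge0$ the map $v\mapsto v(\cdot+x)\ind_{[0,\infty)}$ is a contraction of $V$. To compute $\tK$, use the classical Takenaka--Malmquist basis, whose Laplace transforms are
\[
  \frac{\sqrt{2|\re\lambda_j|}}{s-\lambda_j}\prod_{i<j}\frac{s+\bar\lambda_i}{s-\lambda_i},\qquad j=1,\dots,n .
\]
The product has modulus one on the imaginary axis, so
\begin{equation}\label{eq:poisson}
  \tK(\omega)=\frac1\pi\sum_{j=1}^n\frac{|\re\lambda_j|}{|\ii\omega-\lambda_j|^2}.
\end{equation}

\section{The W-CME family}\label{sec:family}

A harmonic density repeats its peak after one period, and damping suppresses the copies \cite{bp-pf}. From \cite{bp-harm} we borrow three devices: a kernel close to the variance minimizer, a period just longer than the delay, and logarithmically growing damping. We then let the period depend on the frequency. Frequency $\xi/\eps$ is used only by delays up to $H(\xi)$, so a local period slightly above $H(\xi)$ suffices.

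Fix $(D,\sigma)$ and a real even $\psi\in C_c^\infty(-\pi/2,\pi/2)$ with $\int\psi^2=1$. Set
\[
  \chi:=\psi*\psi,\qquad g(x):=\frac1{2\pi}\Bigl|\int\psi(\xi)\e^{\ii\xi x}\,\dd\xi\Bigr|^2,\qquad g_a(x):=\frac1a\,g\Bigl(\frac xa\Bigr).
\]
Then $g$ is an even Schwartz probability density. Its characteristic function is $\chi$, supported in $(-\pi,\pi)$, and its variance is $v_\psi:=\int(\psi')^2$. Approximating $\sqrt{2/\pi}\cos\xi$ in $H^1_0(-\pi/2,\pi/2)$ makes $v_\psi$ arbitrarily close to $1$.

Fix $0<\eta<\min D$. Let $T$ be $2\eta$ plus the convolution of $\xi\mapsto H((|\xi|-\eta)_+)$ with a smooth even probability density supported in $[-\eta,\eta]$. Then $T$ is smooth and even, and
\begin{equation}\label{eq:T}
  T\ge H+2\eta,\qquad \frac1{2\pi}\int_{-\Omega}^{\Omega}T(\xi)\,\dd\xi\le I+\frac{\eta(2\Omega+b)}{\pi}.
\end{equation}
For $0<\eps<1$ put
\[
  \Theta(\xi):=\frac1{2\pi}\int_0^\xi T(y)\,\dd y,\quad
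  \xi_\ell:=\Theta^{-1}(\eps\ell),\quad
  L:=\Bigl\lfloor\frac{\Theta(\Omega)}\eps\Bigr\rfloor,\quad
  \beta:=1+\frac5\eta\log\frac1\eps .
\]

\begin{definition}[W-CME kernel]\label{def:W}
For $\tau\in D$ and $|u-\tau|\le\eta$, define
\[
  G_\tau(x):=\sum_{|\ell|\le L}\frac{\chi(\sigma(\tau)\xi_\ell)}{T(\xi_\ell)}\cos\frac{\xi_\ell x}{\eps},\qquad
  F_{\tau,u}(t):=\e^{-\beta(t-u)}G_\tau(t-u)+\eps^3\e^{-t},\quad t\ge0 .
\]
\end{definition}

In the rest of this section, all estimates are uniform in $\tau$ and $u$. Constants may depend on $D$, $\sigma$, $\psi$, $\eta$ and $T$.

\begin{proposition}[ME order]\label{prop:order}
There are a generator $A$ of order $n=2L+2$ and a vector $\bfs$ such that every $F_{\tau,u}$ has the form $\bfalp\,\e^{At}\bfs$. Moreover, $\lim\eps n\le I+\eta(2\Omega+b)/\pi$.
\end{proposition}

\begin{proof}
Take $A$ real and block diagonal, with the simple poles $-1$ and $-\beta+\ii\xi_\ell/\eps$, $|\ell|\le L$. Take $\bfs$ nonzero in each block. Varying $\bfalp$ then gives all real combinations of the corresponding modes. Finally, $\eps n\to2\Theta(\Omega)$, and \eqref{eq:T} applies.
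\end{proof}

\begin{lemma}[Warped kernel bounds]\label{lem:warp}
We have $G_\tau(x)=O(1/\eps)$ uniformly on $\R$. For each fixed integer $M\ge1$,
\[
  G_\tau(x)=g_{\eps\sigma(\tau)}(x)+O(\eps^M)\qquad\text{uniformly on }|x|\le\tau+\eta .
\]
\end{lemma}

\begin{proof}
The sum has $O(1/\eps)$ bounded terms, which gives the first claim. Terms with $|\ell|>L$ would vanish, so we may sum over $\Z$. By symmetry we may also replace the cosines by exponentials. Poisson summation and the substitution $\ell=\Theta(\xi)/\eps$ give
\[
  G_\tau(x)=\sum_{m\in\Z}\frac1{2\pi\eps}\int\chi(\sigma(\tau)\xi)\,
  \exp\Bigl(\frac{\ii}{\eps}\bigl(\xi x-2\pi m\Theta(\xi)\bigr)\Bigr)\dd\xi .
\]
The term $m=0$ is $g_{\eps\sigma(\tau)}(x)$. On the support of the integrand $H(\xi)\ge\tau$, so $T(\xi)\ge\tau+2\eta$. For $m\ne0$ and $|x|\le\tau+\eta$, the derivative of the phase $\xi x-2\pi m\Theta(\xi)$ therefore satisfies $|x-mT(\xi)|\ge\eta|m|$. Each higher derivative is $O(|m|)$. Integrating by parts $M+1$ times bounds the $m$-th term by $O(\eps^M|m|^{-M-1})$, which is summable.
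\end{proof}

\begin{theorem}[Positivity and moments]\label{thm:moments}
For all small $\eps$, every $F_{\tau,u}$ is strictly positive. After normalization, it has mean $u+o(\eps)$ and variance $(v_\psi+o(1))\eps^2\sigma(\tau)^2$. For each $\tau\in D$, some $u\in[\tau-\eta,\tau+\eta]$ gives mean exactly $\tau$.
\end{theorem}

\begin{proof}
Write $a=\eps\sigma(\tau)$ and $c=5(b+\eta)/\eta$. For $0\le t\le u+\eta$ we have $|t-u|\le\tau+\eta$ and $\e^{-\beta(t-u)}=O(\eps^{-c})$, and we apply Lemma~\ref{lem:warp} with $M\ge c+4$. For $t\ge u+\eta$ we have $\e^{-\beta(t-u)}\le\eps^5\e^{-(t-u)}$, while $G_\tau$ and $g_a$ are $O(1/\eps)$. In both cases,
\[
  F_{\tau,u}(t)=\e^{-\beta(t-u)}g_a(t-u)+\eps^3\bigl(1+O(\eps)\bigr)\e^{-t}.
\]
This proves positivity. For $j=0,1,2$ it also gives
\[
  \int_0^\infty\Bigl(\frac{t-u}{a}\Bigr)^jF_{\tau,u}(t)\,\dd t
  =\int_{-u/a}^\infty x^j\e^{-\beta ax}g(x)\,\dd x+O(\eps).
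\]
On $[-u/a,-\eps^{-1/2}]$ the exponential is $O(\eps^{-c})$, so the rapid decay of $g$ makes this part $o(1)$. On $[-\eps^{-1/2},\infty)$ the exponential is bounded and tends to $1$ locally uniformly. Hence the three integrals tend to $1$, $0$ and $v_\psi$, which yields the mean and variance. The mean is continuous in $u$, so the last claim follows from the intermediate value theorem.
\end{proof}

\section{Asymptotics and comparisons}\label{sec:comparison}

The lower bound has two steps. A concentrated law occupies a large set of frequencies, and the space $V$ must nearly contain each of those frequencies at all earlier times. When the set of frequencies is an interval, the first step is Bohman's classical inequality \cite{bohman1961}. For arbitrary poles we need arbitrary sets.

We use Dold's theorem \cite{dold1983}: if a cyclic group of prime order acts freely on spheres $S^a$ and $S^{a'}$, and there is a continuous equivariant map $S^a\to S^{a'}$, then $a\le a'$. Related applications of equivariant topology to trigonometric polynomials and quadrature appear in \cite{cantor2025}.

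\begin{lemma}[Sparse quadrature]\label{lem:quad}
For any set $E$ of $d\ge1$ positive integers, there is a probability measure on $\R/2\pi\Z$ with at most $d+1$ atoms, and no other mass, whose Fourier coefficients vanish on $\pm E$.
\end{lemma}

\begin{proof}
On the unit sphere $S^{2d+1}\subset\C^{d+1}$, consider the continuous map
\[
  z\longmapsto\Bigl(\,\sum_{j:\,z_j\ne0}|z_j|^2\,(z_j/|z_j|)^k\Bigr)_{k\in E}\in\C^d .
\]
Let $\zeta$ be a root of unity of prime order greater than $\max E$. Multiplying $z$ by $\zeta$ multiplies the $k$-th coordinate by $\zeta^k$, and both actions are free on the unit spheres. If the map had no zero, normalizing it would give an equivariant map $S^{2d+1}\to S^{2d-1}$, contrary to Dold's theorem. At a zero, place mass $|z_j|^2$ at $\arg z_j$.
\end{proof}

\begin{lemma}[Size of the spectrum]\label{lem:spectrum}
If $\E[Z^2]\le1$, then $|\cS(Z)|\ge2\pi$. If moreover $|\cS(Z)|=2\pi$, then $\cS(Z)=(-\pi,\pi)$ up to a null set.
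\end{lemma}

\begin{proof}
Write $\varphi=\varphi_Z$ and $\cS=\cS(Z)$, and assume $|\cS|=2s<\infty$. Then $\varphi$ is integrable, so $Z$ has a density $p$. Put $p_r(x)=x^rp(x)$ for $r=0,1,2$. Let $\cS'$ be the symmetric set on which $\varphi,\varphi',\varphi''$ do not all vanish. Points of $\cS'\setminus\cS$ are isolated zeros of $\varphi$, so $|\cS'|=2s$.

\emph{The inequality.} Let $E_\delta=\{k\in\Z:k\ge1,\ k\delta\in\cS'\}$ and $d_\delta=\#E_\delta$. For $0<\delta_0<\delta_1$,
\[
  \int_{\delta_0}^{\delta_1}\delta d_\delta\,\frac{\dd\delta}{\delta}
  =\int_{\cS'\cap(0,\infty)}\ \sum_{\xi/\delta_1\le k\le\xi/\delta_0}\frac1k\ \dd\xi
  \le s\Bigl(1+\log\frac{\delta_1}{\delta_0}\Bigr).
\]
Hence $\delta d_\delta\le s+o(1)$ along some sequence $\delta\to0$, to which we restrict. Let $h=2\pi/\delta$. Rescaling and periodizing the measure that Lemma~\ref{lem:quad} gives for $E_\delta$, we obtain a positive $h$-periodic measure $\nu_\delta$ on $\R$, with mass $h$ and at most $d_\delta+1$ atoms per period. The Fourier transform of $p_r$ vanishes outside $\cS'$. Thus every nonconstant Fourier coefficient of $\nu_\delta*p_r$ vanishes, and
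\begin{equation}\label{eq:exact}
  \nu_\delta*p_r=\E[Z^r]\quad\text{almost everywhere},\qquad r=0,1,2 .
\end{equation}
For $a>1$, the convolution of $\nu_\delta$ with $(a^2-x^2)p(x)$ is therefore positive almost everywhere. So almost every point lies within distance $a$ of an atom. Letting $a\downarrow1$, consecutive atoms are at most $2$ apart. This gives $2(d_\delta+1)\ge h$, and hence $s\ge\pi$.

\emph{Equality forces a lattice rule.} Now let $s=\pi$. The inequality, applied to $(Z-\E[Z])/\sqrt{\Var(Z)}$, gives $\Var(Z)\ge1$. Thus $\E[Z]=0$ and $\E[Z^2]=1$.

Each period of $\nu_\delta$ contains at least $h/2$ gaps. Their deficits from length $2$ are nonnegative and sum to at most $2(d_\delta+1)-h=o(h)$. By averaging, there are runs of consecutive gaps whose number tends to infinity and whose total deficit tends to zero. Translate $\nu_\delta$ so that a middle atom of such a run lies at $0$. This preserves \eqref{eq:exact}.

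Since $\Prob(|Z|\le2)\ge3/4$, integrating \eqref{eq:exact} with $r=0$ over $[y-2,y+3]$ shows that $\nu_\delta([y,y+1])\le20/3$ for all $y$. A subsequence therefore converges vaguely to a measure $\nu$ on $2\Z$ with bounded weights. The identities \eqref{eq:exact} pass to such limits. Indeed, for a continuous compactly supported test function $\theta$, the function $\theta*p_r$ is continuous, and the suprema of its modulus over the intervals $[j,j+1]$ are summable.

The identities also hold for the average of the translates of $\nu$ by $2,4,\dots,2m$. As $m\to\infty$, these averages have a limit point with equal weights, and the case $r=0$ shows that the common weight is $2$. Consequently, for almost every $u$, the numbers $w_j=2p(u+j)$, indexed by odd $j$, satisfy $\sum_j(u+j)^rw_j=\E[Z^r]$. Equivalently,
\[
  \sum_jw_j=1,\qquad\sum_jjw_j=-u,\qquad\sum_j(j^2-1)w_j=u^2 .
\]

\emph{The lattice rule forces an interval.} On the odd integers, the sequence $\e^{\ii\xi j}-\cos\xi-\ii j\sin\xi$ vanishes at $j=\pm1$ and has second differences bounded by $4$. Its modulus is thus at most $(j^2-1)/2$, so
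\[
  \Bigl|\sum_jw_j\e^{\ii\xi j}-\cos\xi+\ii u\sin\xi\Bigr|\le\frac{u^2}2 .
\]
Let $m(\xi)=\#(\cS\cap(\xi+\pi\Z))$, whose average over $[0,\pi]$ is $2$. When $m(\xi)<\infty$, comparing Fourier coefficients of $2$-periodic functions gives
\[
  \e^{\ii\xi u}\sum_jw_j\e^{\ii\xi j}=\sum_{k\in\Z}(-1)^k\varphi(\xi+k\pi)\,\e^{-\ii k\pi u}\qquad\text{for almost every }u .
\]
The right side is a finite sum. Inserting it in the preceding bound and expanding at $u=0$, we obtain
\begin{equation}\label{eq:fibre}
  \sum_k(-1)^k\varphi(\xi+k\pi)=\cos\xi,\qquad
  \sum_k(-1)^k(\xi+k\pi)\varphi(\xi+k\pi)=\sin\xi .
\end{equation}
So $m(\xi)=0$ is impossible. If $m(\xi)=1$, then $(\xi+k\pi)\cos\xi=\sin\xi$ for some $k$, which holds for only countably many $\xi$. Hence $m=2$ almost everywhere. Solving \eqref{eq:fibre}, we find for almost every $\xi\in\cS$ an integer $k\ne0$ such that
\begin{equation}\label{eq:shape}
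  \varphi(\xi)=\cos\xi-\frac{\sin\xi-\xi\cos\xi}{k\pi}.
\end{equation}
Let $c\in(0,\pi]$ be maximal such that $\cS$ has full measure in $(0,c)$. On $(0,c)$, the function $\pi(\cos\xi-\varphi(\xi))/(\sin\xi-\xi\cos\xi)$ is continuous and almost everywhere the reciprocal of an integer. These reciprocals have countable closure, so the function is constant. Thus \eqref{eq:shape} holds on $[0,c]$ with a single $k$, and $\varphi'(c)=-(1+c/(k\pi))\sin c$. If $c<\pi$, this is nonzero, so $\varphi$ has at most one zero near $c$, contradicting maximality. Hence $c=\pi$. Since $\cS$ is symmetric and has measure $2\pi$, the proof is complete.
\end{proof}

We turn to the second step. For a bounded interval $J\subset[0,\infty)$ of positive length, put $e_\omega(t)=|J|^{-1/2}\ind_J(t)\e^{\ii\omega t}$. Plancherel's identity, applied to each $\ind_Jv_j$, gives
\begin{equation}\label{eq:plancherel}
  \int_JK(t)\,\dd t=\frac{|J|}{2\pi}\int_\R\|\Pi e_\omega\|^2\,\dd\omega .
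\end{equation}

\begin{lemma}[Localized waves]\label{lem:waves}
Suppose that $A$ supports $X$, with $\E[X]=\tau$ and $\Var(X)\le a^2$. If $J\subset[0,\tau]$, then
\[
  |\varphi_X(\omega)|\,\|e_\omega-\Pi e_\omega\|\le\sqrt{2a/|J|},\qquad\omega\in\R .
\]
\end{lemma}

\begin{proof}
Let $f$ be the density of $X$, and set
\[
  w(t):=\E[e_\omega(t+\tau-X)]=\int_Je_\omega(y)f(t+\tau-y)\,\dd y .
\]
Since $\tau-y\ge0$ on $J$, we have $w\ind_{[0,\infty)}\in V$. The functions $e_\omega(\cdot+x)$ and $\e^{\ii\omega x}e_\omega$ differ in norm by at most $\sqrt{2|x|/|J|}$. Averaging over $x=\tau-X$ and using $\E|X-\tau|\le a$ gives
\[
  \bigl\|w-\E[\e^{\ii\omega(\tau-X)}]\,e_\omega\bigr\|\le\sqrt{2a/|J|}.
\]
Restriction to $[0,\infty)$ does not increase this norm, and the claim follows.
\end{proof}

\begin{theorem}[Local cost of a delay]\label{thm:local}
For each $\eta\in(0,1)$ there is $M$, depending only on $\eta$, with the following property. If $A$ supports $X$, with $\Var(X)\le a^2$ and $\E[X]=\tau\ge Ma$, then
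\[
  K(t)\ge\frac{1-\eta}{a},\qquad 0\le t\le\tau-Ma .
\]
\end{theorem}

\begin{proof}
There is $\gamma>0$ such that $|\{|\varphi_Z|>\gamma\}|\ge2\pi(1-\eta/2)$ whenever $\E[Z^2]\le1$. Otherwise, counterexamples with $\gamma\to0$ would have a subsequential weak limit $Z$ with $\E[Z^2]\le1$. Fatou's lemma would then give $|\cS(Z)|\le2\pi(1-\eta/2)$, contrary to Lemma~\ref{lem:spectrum}.

Take $Z=(X-\tau)/a$, $M=4/(\eta\gamma^2)$ and $J=[\tau-Ma,\tau]$. By Lemma~\ref{lem:waves},
\[
  \|\Pi e_\omega\|^2\ge1-\frac{2}{M\gamma^2}=1-\frac\eta2
\]
on a set of $\omega$ of measure at least $2\pi(1-\eta/2)/a$. By \eqref{eq:plancherel}, the average of $K$ over $J$ is at least $(1-\eta)/a$. Since $K$ is nonincreasing, the claim follows.
\end{proof}

\begin{theorem}[Area law]\label{thm:main}
For every fixed $(D,\sigma)$ as in Definition~\ref{def:shared},
\[
  N(\eps;D,\sigma)\sim\frac I\eps .
\]
\end{theorem}

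\begin{proof}
By Theorem~\ref{thm:moments}, the W-CME generator with parameter $\eps$ serves $(D,\sigma)$ at level $(1+\eta)\sqrt{v_\psi}\,\eps$ for all small $\eps$. Proposition~\ref{prop:order} then gives
\[
  \limsup\eps N(\eps;D,\sigma)\le(1+\eta)\sqrt{v_\psi}\,\bigl(I+\eta(2\Omega+b)/\pi\bigr).
\]
Let $\eta\to0$ and $v_\psi\to1$.

Conversely, let $A_\eps$ serve $(D,\sigma)$ at level $\eps$, with order $n_\eps$ and time profile $K_\eps$. For $t\ge0$ and $\tau\in D$ with $\tau>t$, Theorem~\ref{thm:local} gives $\liminf\eps K_\eps(t)\ge1/\sigma(\tau)$. Hence
\begin{equation}\label{eq:Klower}
  \liminf\eps K_\eps(t)\ge\rho(t)
\end{equation}
at every continuity point of $\rho$. Since $\int K_\eps=n_\eps$, Fatou's lemma yields $\liminf\eps n_\eps\ge I$.
\end{proof}

\begin{corollary}[Range law]\label{cor:range}
Uniformly in $R\ge1$, we have $N_{\ME}(\eps,R)\sim(1+\log R)/\eps$.
\end{corollary}

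\begin{proof}
For $\eps<1/M$, Theorem~\ref{thm:local} gives $K((1-M\eps)t)\ge(1-\eta)/(\eps\max\{1,t\})$ on $0\le t\le R$. Integrating,
\[
  \eps N_{\ME}(\eps,R)\ge(1-\eta)(1-M\eps)(1+\log R),
\]
which is the uniform lower bound.

For bounded $R$, the convergence in Theorem~\ref{thm:main} is uniform, because $N_{\ME}$ is monotone in $R$ and the limit \eqref{eq:rangeprofile} is continuous. Direct sums of rescaled generators show that $N_{\ME}(\eps,RR')\le N_{\ME}(\eps,R)+N_{\ME}(\eps,R')$. So for fixed $k$, uniformly in $\log R\ge k^2$,
\[
  \eps N_{\ME}(\eps,R)\le\Bigl\lceil\frac{\log R}{k}\Bigr\rceil\,\eps N_{\ME}(\eps,\e^k)\le\bigl((1+1/k)^2+o(1)\bigr)\log R .
\]
Since $k$ is arbitrary, the upper bound is uniform too.
\end{proof}

To locate the poles, we record the limiting form of Lemma~\ref{lem:waves} in both variables.

\begin{lemma}[Limiting profiles]\label{lem:limit}
Along a sequence $\eps\to0$, let $A_\eps$ support $X_\eps$ with fixed mean $\tau$ and variance $O(\eps^2)$. Suppose that $(X_\eps-\tau)/\eps$ converges in law to $Z$. Then, for every interval $J\subset[0,\tau]$ of positive length and every open $U\subset\R$,
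\[
  \liminf\int_J\eps K_\eps(t)\,\dd t\ge\frac{|J|\,|\cS(Z)|}{2\pi},\qquad
  \liminf\int_U\tK_\eps(\xi/\eps)\,\dd\xi\ge\frac{\tau\,|U\cap\cS(Z)|}{2\pi}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:waves}, $\|e_{\xi/\eps}-\Pi e_{\xi/\eps}\|\to0$ for each $\xi\in\cS(Z)$. The first claim follows from \eqref{eq:plancherel} and Fatou's lemma.

For the second, take $J=[0,\tau]$, and let $P$ be the orthogonal projection onto functions with Fourier transform vanishing outside $U/\eps$. Plancherel's identity gives
\[
  \int_{U/\eps}\tK_\eps(\omega)\,\dd\omega=\sum_j\|Pv_j\|^2\ge\sum_j\|\ind_JPv_j\|^2=\frac\tau{2\pi}\int_\R\|\Pi Pe_\omega\|^2\,\dd\omega .
\]
The Fourier transform of $e_\omega$ is a fixed $L^2$ function translated by $\omega$, so $\|e_{\xi/\eps}-Pe_{\xi/\eps}\|\to0$ for $\xi\in U$. Thus $\|\Pi Pe_{\xi/\eps}\|\to1$ on $U\cap\cS(Z)$. Substitute $\omega=\xi/\eps$ and apply Fatou's lemma.
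\end{proof}

\begin{theorem}[Pole law]\label{thm:poles}
Fix $(D,\sigma)$. Along a sequence $\eps\to0$, let $A_\eps$ serve $(D,\sigma)$ at level $\eps$, with order $n_\eps\sim I/\eps$. Then the measures
\[
  \mu_\eps:=\eps\sum_{\lambda\text{ pole of }A_\eps}\delta_{\eps\lambda}
\]
converge weakly on $\C$ to the measure $H(\xi)\,\dd\xi/(2\pi)$ on the imaginary axis $\{\ii\xi:\xi\in\R\}$.
\end{theorem}

\begin{proof}
By \eqref{eq:Klower} and dominated convergence, $\int(\rho-\eps K_\eps)_+\to0$. Since also $\int\eps K_\eps\to\int\rho$, we have $\eps K_\eps\to\rho$ in $L^1(0,\infty)$.

Fix $\xi_0\in(0,\Omega]$ and let $\tau=H(\xi_0)$. Every larger delay has tolerance greater than $\pi/\xi_0\ge\sigma(\tau)$, so $\rho(\tau)=1/\sigma(\tau)$. Let $X_\eps$ be the variable supplied by $A_\eps$ for the delay $\tau$. The variables $(X_\eps-\tau)/\eps$ are tight, and every subsequential limit $Z$ has $\E[Z^2]\le\sigma(\tau)^2$. Apply the first part of Lemma~\ref{lem:limit} with $J=[t,\tau]$ and let $t\uparrow\tau$. Left-continuity of $\rho$ gives $|\cS(Z)|\le2\pi/\sigma(\tau)$. This is the equality case of Lemma~\ref{lem:spectrum} for $Z/\sigma(\tau)$, so $\cS(Z)$ contains almost all of $(-\xi_0,\xi_0)$. The second part of Lemma~\ref{lem:limit} now yields
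\[
  \liminf\int_U\tK_\eps(\xi/\eps)\,\dd\xi\ge\frac{H(\xi_0)\,|U|}{2\pi}\qquad\text{for open }U\subset(-\xi_0,\xi_0).
\]
Since $H$ is monotone on each half-line, subdividing into short intervals gives the lower bound $\int_UH/(2\pi)$ for every open $U$. The total masses $\eps n_\eps$ tend to $I$. By the portmanteau theorem, $\tK_\eps(\xi/\eps)\,\dd\xi$ converges weakly to $H(\xi)\,\dd\xi/(2\pi)$.

Let $z_\eps$ have law $\mu_\eps/(\eps n_\eps)$, and let $C$ be an independent standard Cauchy variable. By \eqref{eq:poisson}, the variable $Y_\eps=\im z_\eps+|\re z_\eps|\,C$ has density $\tK_\eps(\xi/\eps)/(\eps n_\eps)$. For $\delta>0$, the symmetry of $C$ gives
\[
  \Prob(|\re z_\eps|\ge\delta)\,\Prob(\delta C>\Omega+1)\le\Prob(|Y_\eps|>\Omega+1)\longrightarrow0 .
\]
So $\re z_\eps\to0$ in probability, and $\im z_\eps$ has the same limit law as $Y_\eps$.
\end{proof}

For the range $[1,R]$, the density \eqref{eq:rangeprofile} corresponds to frequencies with constant spacing $2\pi/R$ up to $\pi/(\eps R)$, followed by a geometric progression of ratio $\e^{2\eps}$ up to $\pi/\eps$. With their conjugates, these two parts account for the terms $1/\eps$ and $(\log R)/\eps$.

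We finish with two comparisons. Call a generator \emph{harmonic} if its poles are simple and equal to $-\beta+\ii\ell\omega$, $|\ell|\le L$, for some $\beta,\omega>0$, so that its order is $2L+1$. Up to scaling, these are the generators of \cite{bp-pf,bp-harm}. Define $N_{\harm}(\eps,R)$ like $N_{\ME}(\eps,R)$, using only harmonic generators.

\begin{proposition}[Harmonic generators]\label{prop:harm}
For each fixed $R\ge1$,
\[
  \liminf\eps N_{\harm}(\eps,R)\ge\frac{\pi R}{\pi+2\sqrt R}.
\]
\end{proposition}

\begin{proof}
Take harmonic generators serving $[1,R]$ along a sequence with $\eps n\to c$. We may assume $c<R$. We may also assume that $(X_1-1)/\eps$ and $(X_R-R)/\eps$ converge in law, to $Z_1$ and $Z_R$.

Put $h=2\pi/\omega$ and $q=\e^{-\beta h}$. The density of $X_R$ satisfies $f(t+h)=qf(t)$. As in the geometric cell decomposition of \cite{bp-pf}, $\lfloor X_R/h\rfloor$ is therefore geometric with ratio $q$ and independent of $X_R\bmod h$. Hence $\Var(X_R)\ge h^2q/(1-q)^2$ and $R\le h/(1-q)$. It follows that $q\le\SCV(X_R)\le\eps^2$ and $h\ge(1-\eps^2)R$. Every pole thus satisfies $\eps|\im\lambda|\le\pi c/R+o(1)$.

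By \eqref{eq:poisson}, $\tK_\eps\le n/(\pi\beta)$. Lemma~\ref{lem:limit}, with $\tau=R$ and $U$ a small interval around $0$, then gives $\limsup\eps\beta\le2c/R$.

Finally, take $\xi_0\in(\pi c/R,\pi)$. By Lemma~\ref{lem:spectrum}, the open set $\cS(Z_1)$ contains a bounded open interval $U\subset\{|\xi|>\xi_0\}$. Lemma~\ref{lem:limit} with $\tau=1$ and \eqref{eq:poisson} give
\[
  \frac1{2\pi}\le\liminf\frac1{|U|}\int_U\tK_\eps(\xi/\eps)\,\dd\xi\le\frac{c\,(2c/R)}{\pi(\xi_0-\pi c/R)^2}.
\]
Letting $\xi_0\uparrow\pi$ yields $\pi(1-c/R)\le2c/\sqrt R$, which is the claim.
\end{proof}

Define $N_{\PH}(\eps,R)$ in the same way, using absorption times of one Markov jump process whose initial distribution may depend on $\tau$. The next lower bound builds on the martingale argument of Aldous and Shepp \cite{aldous1987}, and it reduces to their theorem at $R=1$.

\begin{proposition}[Phase-type generators]\label{prop:ph}
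For all $0<\eps<1$ and $R\ge1$,
\[
  \bigl(1+\tfrac12\log R\bigr)\eps^{-2}\le N_{\PH}(\eps,R)\le\bigl(1+\tfrac12\log R\bigr)(\eps^{-2}+2)+1 .
\]
\end{proposition}

\begin{proof}
Let $(Y_t)$ have $n$ transient states and absorption time $X$. Let $m(y)$ be the mean absorption time from state $y$. List the distinct values of $m$ as $0=m_0<m_1<\dots<m_d$, where $d\le n$ and $m_d\ge R$. Put $q(t)=m_i-m_{i-1}$ on $(m_{i-1},m_i]$ and $Q(t)=\int_0^tq$. Then $\int_0^R\dd t/q(t)\le n$.

The process $m(Y_t)+\min\{t,X\}$ is a square-integrable martingale of finite variation with limit $X$. So $\Var(X\mid Y_0)$ is the conditional expectation of the sum of its squared jumps. The path $m(Y_t)$ must cross every gap below $m(Y_0)$, and a squared jump is at least the sum of the squares of the gaps it spans. Hence $\Var(X\mid Y_0)\ge Q(m(Y_0))$.

Let $\Psi$ be the piecewise linear interpolant of $t^2+Q(t)$ at the points $m_i$. Its slope on the $i$-th gap is $2m_i$, so it is convex. Also $\Psi(t)\ge t^2+Q(t)$. If $\E[X]=\tau$, Jensen's inequality gives
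\[
  \E[X^2]\ge\E[\Psi(m(Y_0))]\ge\tau^2+Q(\tau).
\]
Therefore $Q(\tau)\le\eps^2\tau^2$ on $[1,R]$. Let $w=1$ on $[0,1]$ and $w(t)=1/(2t)$ on $(1,R]$. Integration by parts gives
\[
  \int_0^Rw^2q\,\dd t=\frac34Q(1)+\frac{Q(R)}{4R^2}+\int_1^R\frac{Q(t)}{2t^3}\,\dd t\le\eps^2\bigl(1+\tfrac12\log R\bigr).
\]
Since $\int_0^Rw=1+\frac12\log R$, the Cauchy--Schwarz inequality $(\int w)^2\le\int q^{-1}\int w^2q$ proves the lower bound.

For the upper bound, take $k=\lceil\eps^{-2}\rceil+1$ and $r=(k+1)/(k-1)$. Set $m_i=i/k$ for $0\le i\le k$, and $m_{k+j}=r^j$ for $0\le j\le\lceil\log R/\log r\rceil$. Let the process jump from $i$ to $i-1$ at rate $1/(m_i-m_{i-1})$, with $0$ absorbing. From state $k+j$, the absorption time has mean $r^j$ and variance
\[
  \frac1k+\frac{r-1}{r+1}\,(r^{2j}-1)=\frac{r^{2j}}k .
\]
Mixing two adjacent starting states gives any mean in $[1,R]$. For such a mixture,
\[
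  1+\SCV\le\Bigl(1+\frac1k\Bigr)\frac{(r+1)^2}{4r}=\frac k{k-1}\le1+\eps^2 .
\]
Since $\log r\ge2/k$, at most $k(1+\frac12\log R)+1$ transient states are used.
\end{proof}

Table~\ref{tab:comparison} evaluates the constants. The PH column multiplies $\eps^{-2}$, and the other two multiply $\eps^{-1}$.

\begin{table}[ht]
\centering
\caption{Asymptotic order needed for $\SCV\le\eps^2$ on all of $[1,R]$. The harmonic entry is the larger of the lower bounds from Corollary~\ref{cor:range} and Proposition~\ref{prop:harm}.}\label{tab:comparison}
\smallskip
{\small
\begin{tabular}{@{}rccc@{}}
\toprule
$R$ & $\lim\eps N_{\ME}$ & $\liminf\eps N_{\harm}$ & $\lim\eps^2N_{\PH}$\\
\midrule
$1$    & $1$     & $\ge1$    & $1$\\
$10$   & $3.30$  & $\ge3.31$ & $2.15$\\
$10^2$ & $5.61$  & $\ge13.5$ & $3.30$\\
$10^3$ & $7.91$  & $\ge47.3$ & $4.45$\\
$10^6$ & $14.82$ & $\ge1568$ & $7.91$\\
\bottomrule
\end{tabular}}
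\end{table}

\section{Conclusion}\label{sec:conclusion}

At high relative accuracy, extending the range of a shared ME generator by a factor $\e$ costs as many poles as the first delay did. For any fixed $(D,\sigma)$, one planar region determines both the least asymptotic order and the limiting pole distribution. The W-CME family approaches this order with common damping on all poles but one.

For Laplace inversion, integrating a bounded real function $y$ against a W-CME density requires its transform at only $L+2$ points, up to conjugation, and the same points serve every $\tau\in D$. The result lies between $\inf y$ and $\sup y$. If $y$ is twice continuously differentiable, it differs from $y(\tau)$ by at most $\frac12\Var(X_\tau)\sup|y''|$.

The ME results here give no rate of convergence. Moreover, the residues in Definition~\ref{def:W} carry the factor $\e^{\beta u}$, a power of $1/\eps$ whose exponent grows as $\eta\to0$. We leave open the second-order term of $N_{\ME}(\eps,R)$ for $R>1$, and the design of well-conditioned shared generators at moderate orders.

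\end{document}
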